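# LoFT Follows Gradient Descent: A Short Proof without Convergence Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

LoFT pretrains a convolutional network by training random subsets of its filters in parallel. The main theorem of Wang et al. (2023) bounds the distance between LoFT and gradient descent on a one-hidden-layer ReLU network. Its proof first shows that the neural tangent kernel stays positive definite and that the training loss converges.

We give a short proof that needs neither fact. It rests on a single one-step inequality, applied twice. We also show that the theorem is false as printed: its noise term is too small, and an undefined parameter in its width condition cannot always be the number of iterations. We prove the theorem with these two points corrected. The finite-width term is no larger than the printed one, and the corrected noise term is sharp in the worst case.

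## 1 Introduction

Lottery tickets in a convolutional neural network (CNN) are commonly found by pretraining the network and pruning its smallest filters. A cheaper pretraining method is therefore useful if its filters stay close to those of gradient descent (GD).

Wang et al. (2023, Theorem 1) state such a guarantee for LoFT. Let $W_t$ and $\hat W_t$ be the LoFT and GD iterates, and let $u(W)$ be the network output on the training set. With expectations over the random masks, put

$$\Delta_T=\mathbb E\|W_T-\hat W_T\|_F^2+\eta\sum_{t=0}^{T-1}\mathbb E\|u(W_t)-u(\hat W_t)\|_2^2 .$$

In the notation recalled below, they take width $m=\Omega\big(n^4K^2\max\{n,d\}/(\lambda_0^4\delta^2)\big)$ and step size $\eta=O(\lambda_0/n^2)$. They assert that, with probability $1-O(\delta)$,

$$\Delta_T=O\left(\frac{n^2\sqrt d}{\lambda_0^2\kappa m^{1/4}\sqrt\delta}+\frac{\eta^2T\theta^2(1-\xi)\lambda_0}{S}\right).\tag{1}$$

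They do not define $K$. In Liao and Kyrillidis (2021), on which they build, it is the number of iterations.

Their argument controls the least eigenvalue of the neural tangent kernel (NTK) throughout training. It then derives linear convergence of LoFT up to an error floor, uses this to confine the weights, and finally compares the two trajectories.

**Our approach and contributions.** We start from one question:

> *Must two training methods be shown to converge before they can be compared?*

Here they need not. A gradient step on a wide network barely expands distances, whatever the least eigenvalue of the kernel is.

- We prove a corrected form of (1) from one inequality (Lemma 4). Its high moments keep LoFT near initialization, and its expectation gives the theorem. The only property of $\lambda_0$ we use is $0<\lambda_0\le1$.
- We show that (1) cannot hold in its printed generality. It fails at $T=1$, whatever $K$ means (Proposition 1). With $K=T$, it also fails at long horizons for a separate reason (Proposition 2).
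- We recover (1) exactly as printed in two regimes (Corollary 1).

## 2 Preliminaries

The data are $n$ images $x_i\in\mathbb R^{\hat d\times p}$ with labels $y_i$. For filter size $q$, put $d=q\hat d$, and let $\hat x_i^{(j)}\in\mathbb R^d$ be the patch around pixel $j$. Each pixel lies in at most $q$ patches. We regard the filters $W=(w_1,\dots,w_m)$ as a vector in $\mathbb R^{md}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix.

Let $\sigma$ be the ReLU, and let the second-layer weights $a_{rj}$ be fixed. Filter $r$ has output $h_r\in\mathbb R^n$ and Jacobian $J_r\in\mathbb R^{n\times d}$, with $i$-th rows

$$h_r(W)_i=\sum_{j=1}^p a_{rj}\,\sigma\big(\langle\hat x_i^{(j)},w_r\rangle\big),\qquad J_r(W)_i=\sum_{j=1}^pa_{rj}\,\mathbb I\big\{\langle\hat x_i^{(j)},w_r\rangle\ge0\big\}\,\hat x_i^{(j)\top}.$$

Write $J=[J_1\ \cdots\ J_m]$. The number $\lambda_0$ is the least eigenvalue of $H^\infty=\mathbb E[J(W_0)J(W_0)^\top]$, where this expectation is over the initialization.

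## 3 The LoFT Algorithm

We use the scheme and scalings that Wang et al. analyze in their Appendices A and C. In each iteration, worker $s\in[S]$ receives filter $r$ if $m_r^{(s)}=1$. All mask entries are independent $\mathrm{Bern}(\xi)$ variables, with $\xi\in(0,1]$. Filter $r$ thus goes to $N_r=\sum_sm_r^{(s)}$ workers, and $N_r\geq1$ has probability $\theta=1-(1-\xi)^S$.

Each worker takes one gradient step, and the updates of each filter are averaged:

$$W_{t+1}=W_t-\eta g(W_t),\qquad g_r=\frac1{\max\{N_r,1\}}\sum_{s=1}^Sm_r^{(s)}J_r^\top\Big(\sum_{r'=1}^mm_{r'}^{(s)}h_{r'}-y\Big).\tag{2}$$

The full network is $u=\xi\sum_rh_r$. GD starts from $\hat W_0=W_0$ and follows

$$\hat W_{t+1}=\hat W_t-\eta\theta\,J(\hat W_t)^\top\big(u(\hat W_t)-y\big).\tag{3}$$

## 4 Theoretical Result

**Assumption 1 (Training Data).** *Each image has $\|x_i\|_F=q^{-1/2}$, each label has $|y_i|\le C_y$, and $\lambda_0>0$.*

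**Assumption 2 (Initialization).** *The $w_{r,0}\sim\mathcal N(0,\kappa^2I)$ and $a_{rj}\sim\mathrm{Unif}\{\pm1/(p\sqrt m)\}$ are independent, and $0<\kappa\le1$.*

The proof of Wang et al. takes $\kappa=O(n^{-1/2})$. For $T\ge1$ and $\delta\in(0,1)$, define

$$K=\max\{T,(\lambda_0\eta T)^8\},\qquad \ell=1+\kappa^2\log\tfrac1\delta,\qquad \beta=\ell\,\theta(1-\theta)+\frac{\kappa^2\theta^2(1-\xi)}S .$$

**Theorem 1.** *There are constants $c_0,C_0,C>0$, depending only on $C_y$, with the following property. Suppose that Assumptions 1 and 2 hold and that*

$$m\ge C_0\frac{n^4K^2}{\lambda_0^4\delta^2\kappa^2},\qquad \eta\le c_0\frac{\lambda_0}{n^2}.$$

*Then, with probability at least $1-3\delta$ over the initialization,*

$$\Delta_T\le C\left(\frac{n^2}{\lambda_0^2\sqrt\kappa\,m^{1/4}\sqrt\delta}+\eta^2Tn^2\beta\right).\tag{4}$$

**Remarks.** The expectations in $\Delta_T$ run over all mask sequences, with no bad event removed. The statement compares with (1) as follows.

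*First term.* It is smaller than the printed one by the factor $\sqrt{d/\kappa}$.

*Second term.* Since $\theta\ge S\xi(1-\xi)^{S-1}$, we have $\beta\le2\ell\theta^2(1-\xi)/(\xi S)$. The term is therefore at most the printed one with $\lambda_0$ replaced by $2\ell n^2/\xi$. It remains linear in $T$ and vanishes as $S\to\infty$.

*Width.* For a given $K$, the printed condition implies ours when $\kappa^2\ge1/\max\{n,d\}$. For smaller $\kappa$ we need the factor $\kappa^{-2}$. So does the original proof: it invokes Theorem 2 of Wang et al., whose width condition implies ours for every $\kappa$.

*The parameter $K$.* We have $K=T$ for all $T\le(\lambda_0\eta)^{-8/7}$. This range exceeds the training time scale $1/(\lambda_0\eta)$ by a factor of at least $(n/\lambda_0)^{2/7}$.

**Corollary 1.** *Under the hypotheses of Theorem 1, inequality (1) holds as printed in each of the following cases:*

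*(a) $\kappa^2=1/n$, $\delta\ge e^{-n}$, $\lambda_0\eta T=O(1)$, and $m=\Theta\big(n^4T^2\max\{n,d\}/(\lambda_0^4\delta^2)\big)$;*

*(b) $\kappa^2\le\lambda_0/n^2$ and $\ell S(1-\xi)^{S-1}\le\theta\lambda_0/n^2$.*

In general, both the second term and the reading $K=T$ must be changed.

**Proposition 1.** *For every $n\ge400$ there is a dataset satisfying Assumption 1 such that, for $\kappa^2=1/n$ and all large $m$, with probability at least $1/2$,*

$$\Delta_1\ge\eta^2n^2\theta(1-\theta)/16 .$$

Take $S=1$ and $\xi<1$, and let $m\to\infty$. The first term of (1) vanishes, while this lower bound exceeds the second by the unbounded factor $n^2/(16\xi\lambda_0)$. For fixed $\delta$, it matches the second term of (4) up to a constant.

**Proposition 2.** *Let $n=p=q=d=1$, $x_1=1$, $y_1=0$, $\kappa=1$, $\xi=1/2$ and $\eta\le1/2$. Suppose that $m$ exceeds an absolute constant and that $\eta T\le\sqrt m/5$. Then, for all large $S$, with probability at least $1/2$,*

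$$\Delta_T\ge\eta^2T^2/(200m).$$

Fix $\eta$ and a small $\delta$. As $S\to\infty$, both (1) and (4) become $O(m^{-1/4})$. Either bound therefore requires $m=\Omega(T^{8/3})$, that is, $K=\Omega(T^{4/3})$.

Appendices A–C prove Theorem 1 and Corollary 1. Appendix D proves the propositions, on which the theorem does not depend.

## 5 Related Work

The closest work is Wang et al. (2023), and we know of no other proof of their theorem. From them we keep the potential $\|W_t-\hat W_t\|^2$ and the use of ReLU homogeneity to extract the output difference. Moment computations for Bernoulli masks go back to Liao and Kyrillidis (2021); we derive the ones we need. Counting activation changes by Gaussian anti-concentration follows Du et al. (2019).

Comparing trajectories through almost nonexpansive steps is the method of algorithmic stability (Hardt et al., 2016). Richards and Kuzborskij (2021) apply it to smooth shallow networks without the NTK. Ji and Telgarsky (2020) combine homogeneity with a squared-distance potential, and Mianjy and Arora (2020) extend that analysis to dropout. Iterating a moment inequality such as (9) below is the technique of Huang et al. (2022). What we add is a stability inequality for LoFT that is valid at all weights and supplies its own confinement estimate.

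The three effects of masking in Lemma 3 are skipped updates, a penalty, and forward-pass noise. Chizat et al. (2025) and Maass and Chizat (2026) separate the same effects under other scalings. Our counterexamples exploit the first two. The penalty is familiar from dropout (Wager et al., 2013), and Shulgin and Richtárik (2023) exhibit a bias of subnetwork training on quadratic models.

## 6 Conclusion and Discussion

The closeness of LoFT to GD follows from stability alone, once the printed bound is corrected. We have not determined the best growth of $K$ in $T$: the exponent lies between $4/3$ and $8$. We also make no claim about convergence of the training loss, which Wang et al. state separately.

## References

- Chizat, L., Marion, P., and Yesbay, Y. (2025). Phase diagram of dropout for two-layer neural networks in the mean-field regime. arXiv:2510.07554.
- Du, S. S., Zhai, X., Póczos, B., and Singh, A. (2019). Gradient descent provably optimizes over-parameterized neural networks. *ICLR*.
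- Hardt, M., Recht, B., and Singer, Y. (2016). Train faster, generalize better: Stability of stochastic gradient descent. *ICML*.
- Huang, D., Niles-Weed, J., Tropp, J. A., and Ward, R. (2022). Matrix concentration for products. *Foundations of Computational Mathematics*, 22.
- Ji, Z. and Telgarsky, M. (2020). Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. *ICLR*.
- Liao, F. and Kyrillidis, A. (2021). On the convergence of shallow neural network training with randomly masked neurons. arXiv:2112.02668.
- Maass, J. and Chizat, L. (2026). Dropout and random gradient masking are asymptotically equivalent in large ResNets. arXiv:2607.16761.
- Mianjy, P. and Arora, R. (2020). On convergence and generalization of dropout training. arXiv:2010.12711.
- Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22.
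- Richards, D. and Kuzborskij, I. (2021). Stability & generalisation of gradient descent for shallow neural networks without the neural tangent kernel. arXiv:2107.12723.
- Shulgin, E. and Richtárik, P. (2023). Towards a better theoretical understanding of independent subnetwork training. arXiv:2306.16484.
- Wager, S., Wang, S., and Liang, P. (2013). Dropout training as adaptive regularization. *NeurIPS*.
- Wang, Q., Dun, C., Liao, F., Jermaine, C., and Kyrillidis, A. (2023). LoFT: Finding lottery tickets through filter-wise training. *AISTATS*, PMLR 206:6498–6526. Statements are cited from arXiv:2210.16169.

## A Detailed Mathematical Formulation

We write $A\lesssim B$ for $A\le CB$. The constant $C$ may change between lines and depends only on $C_y$. We take $c_0\le1/2$ small and $C_0\ge3$ large relative to these constants.

**The network.** Assumption 1 gives $\sum_j\|\hat x_i^{(j)}\|^2\le1$. By Cauchy–Schwarz and homogeneity,

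$$\|J_r\|_F^2\le n/m,\qquad \|J\|_F^2\le n,\qquad u(W)=\xi J(W)W.\tag{5}$$

In particular, $\lambda_0\le1$. Integrating the derivative of the ReLU gives

$$u(W)-u(W')=\xi\int_0^1J\big(W'+s(W-W')\big)(W-W')\,ds,$$

so $u$ is $\xi\sqrt n$-Lipschitz.

Define the quadratic form $Q(W)=\frac1m\sum_{r,i,j}\langle\hat x_i^{(j)},w_r\rangle^2$. Cauchy–Schwarz gives, for all $W$ and $W'$,

$$\sum_r\|h_r(W)\|^2\le Q(W)\le\frac nm\|W\|^2,\qquad\|(J(W)-J(W'))W'\|^2\le mQ(W').\tag{6}$$

**Parameters.** Put

$$\Lambda=\frac n{\lambda_0},\qquad\mu=m\kappa^2,\qquad L=\eta nT,\qquad\tau=\max\{1,\lambda_0\eta T\},\qquad\alpha=\tau^{-2}\mu^{-1/4}.$$

The hypotheses give $\eta n\le c_0$, $\mu\ge C_0/\delta^2$, and

$$\frac1m\le\mu^{-1/2}\le\alpha\le1,\qquad L^2\le\tau T,\qquad \ell L^2\alpha\le1,\qquad\frac{\ell\tau L^2}m\le(\kappa\alpha)^2\mu^{-1/30}.\tag{7}$$

To check (7), note that $\ell^4\delta^2\le3$, so $\mu\ge\ell^4\Lambda^4K^2$. Since $\tau^8\le K\le\mu^{1/2}$, the first claim follows. Next, $L\le\Lambda\tau$ and $L\le T/\Lambda\le K/\Lambda$. The product of the first two bounds is the second claim. Geometric means with weights $1/4$ and $1/30$ on $K/\Lambda$ give

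$$L^2\le\tau^{3/2}(\Lambda^4K^2)^{1/4},\qquad \tau^5L^2\le\Lambda^{28/15}\tau^{104/15}K^{1/15}\le(\Lambda^4K^2)^{7/15}.$$

These yield the last two claims.

**Two moment inequalities.** Fix $k=120$, and write $\|Y\|_{L^k}=(\mathbb E\|Y\|^k)^{1/k}$.

We use Hoeffding's inequality for vectors (Pinelis, 1994). If the $Y_i$ are independent centered Euclidean vectors with $\|Y_i\|\le c_i$, then

$$\mathbb P\Big(\big\|\textstyle\sum_iY_i\big\|\ge s\Big)\le2e^{-s^2/(2\sum_ic_i^2)},\qquad\text{and hence}\qquad\big\|\sum_iY_i\big\|_{L^k}^2\lesssim\sum_ic_i^2.\tag{8}$$

Also, for a fixed vector $z$ and a centered vector $Y$,

$$\|z+Y\|_{L^k}^2\le\|z\|^2+C\|Y\|_{L^k}^2.\tag{9}$$

To see this, expand $(\|z\|^2+2\langle z,Y\rangle+\|Y\|^2)^{k/2}$. The term linear in $Y$ has mean zero, and the terms of higher degree are $\lesssim\|z\|^{k-2}\|Y\|^2+\|Y\|^k$. The expectation is thus at most $(\|z\|^2+C\|Y\|_{L^k}^2)^{k/2}$.

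## B One-Step LoFT Stability

We work with the following convex neighborhood of $W_0$:

$$\mathcal B=\{W:\Phi(W)\le\alpha\},\qquad\Phi(W)=\frac1m\sum_{r=1}^m\left(\frac{\|w_r-w_{r,0}\|}{\kappa\alpha}\right)^k .$$

In $\mathcal B$, at most $\alpha m$ filters have moved farther than $\kappa\alpha$. Jensen's inequality also gives $\|W-W_0\|^2\le m\kappa^2$ there.

### B.1 Activation Patterns and Initialization Scale

**Lemma 1.** *With probability at least $1-3\delta$, we have $\|u(W_0)-y\|^2\lesssim n\ell$ and, for all $W,W'\in\mathcal B$,*

$$\|J(W)-J(W')\|^2\le12n\alpha,\qquad Q(W)\le6n\kappa^2 .$$

*Proof.* The variables

$$Z_r=\frac1n\sum_{i,j}\|\hat x_i^{(j)}\|^2\,\mathbb I\big\{|\langle\hat x_i^{(j)},w_{r,0}\rangle|\le\kappa\alpha\|\hat x_i^{(j)}\|\big\}\in[0,1]$$

are independent with mean at most $\alpha$. By Chebyshev's inequality, their average is at most $2\alpha$, except with probability $1/(m\alpha)\le\delta$. A filter that moves at most $\kappa\alpha$ can change only the activations counted in $Z_r$. Hence, for $W\in\mathcal B$,

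$$\|J(W)-J(W_0)\|_F^2\le\frac nm\Big(\sum_rZ_r+\alpha m\Big)\le3n\alpha .$$

The triangle inequality gives the Jacobian bound.

Next, $Q(W_0)$ is an average of $m$ independent variables with mean at most $n\kappa^2$ and second moment at most $3n^2\kappa^4$. So $Q(W_0)\le2n\kappa^2$, except with probability $3/m\le\delta$. Then $Q(W)\le2Q(W_0)+2Q(W-W_0)\le6n\kappa^2$ on $\mathcal B$.

Finally, condition on $W_0$ and apply (8) to the signs of the $a_{rj}$. Except with probability $\delta$, this gives $\|u(W_0)\|^2\le2Q(W_0)\log(2/\delta)\lesssim n\ell$. ∎

From now through Appendix C, fix such an initialization. Only the masks remain random. The integral formula for $u$ gives

$$\|u(W)-u(W')-\xi J(W)(W-W')\|\le\xi\sqrt{12n\alpha}\,\|W-W'\|\qquad(W,W'\in\mathcal B).\tag{10}$$

**Lemma 2.** *For $t\le T$, we have $\hat W_t\in\mathcal B$, and $\hat e_t=u(\hat W_t)-y$ satisfies $\|\hat e_t\|^2\lesssim n\ell$.*

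*Proof.* We show by induction that $\hat W_t\in\mathcal B$ and $\|\hat e_t\|\le(1+4/T)^t\|\hat e_0\|$. Suppose this holds up to time $t<T$.

By (3) and (5), each filter of $\hat W_{t+1}$ has moved $\lesssim L\sqrt{\ell/m}$. Then (7) gives $\Phi(\hat W_{t+1})\le C\mu^{-2}\le\alpha$.

Write $J=J(\hat W_t)$. By (10), $\hat e_{t+1}$ differs from $(I-\xi\eta\theta JJ^\top)\hat e_t$ by at most $\eta n\sqrt{12\alpha}\,\|\hat e_t\|\le4\|\hat e_t\|/T$. The matrix in parentheses has norm at most one, which completes the induction. ∎

### B.2 Surrogate Gradient Bound

**Lemma 3.** *Fix any $W$, and put $e=u(W)-y$, $Q=Q(W)$ and $b_r=(1-\xi)J_r^\top h_r$. Then*

$$\mathbb Eg=\theta(J^\top e+b),\qquad\|b\|^2\le\frac nmQ,\qquad\|g_r\|_{L^k}^2\lesssim\frac nm\big(\|e\|^2+Q\big),$$

*and*

$$0\le\mathbb E\|g-\mathbb Eg\|^2-\theta(1-\theta)\|J^\top e+b\|^2\le\frac{2n\theta^2(1-\xi)}S\,Q.\tag{11}$$

*Proof.* Let $I_r=\mathbb I\{N_r\ge1\}$. When $I_r=1$, let $\nu_{rr'}$ be the fraction of the workers holding filter $r$ that also hold filter $r'$. Then (2) reads

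$$g_r=I_r\big(J_r^\top e+b_r+J_r^\top\zeta_r\big),\qquad\zeta_r=\sum_{r'\ne r}(\nu_{rr'}-\xi)h_{r'} .$$

Condition on the mask entries of filter $r$. The $\nu_{rr'}\in[0,1]$ are then independent, with mean $\xi$ and variance $\xi(1-\xi)/N_r$. Together with (5), (6) and (8), this gives the first three claims.

It also shows that the middle expression in (11) equals

$$\sum_r\mathbb E\big[I_r\|J_r^\top\zeta_r\|^2\big]\le n\xi(1-\xi)Q\;\mathbb E[I_1/N_1],$$

where $0/0=0$. Finally,

$$\mathbb E\frac{I_1}{N_1}\le2\,\mathbb E\frac{I_1}{N_1+1}=\frac{2\,\mathbb P(\mathrm{Bin}(S+1,\xi)\ge2)}{(S+1)\xi}\le\frac{2\theta^2}{S\xi}.$$

The last step holds because two successes require a first success within $S$ trials, followed by another within at most $S$ further trials. ∎

### B.3 Step-wise Stability

Put $D_t=W_t-\hat W_t$ and $v_t=u(W_t)-u(\hat W_t)$. Let $g_t$ be the gradient (2) at step $t$, with blocks $g_{r,t}$. Let $\mathbb E_t$ denote expectation given the masks before step $t$. Lemmas 1 and 2 and (6) give, for every mask sequence and every $t\le T$,

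$$\|u(W_t)-y\|^2\lesssim n\ell+\|v_t\|^2,\qquad Q(W_t)\lesssim n\kappa^2+\frac nm\|D_t\|^2.\tag{12}$$

**Lemma 4.** *For every $t<T$,*

$$\|\mathbb E_tD_{t+1}\|^2\le\Big(1+\frac CT\Big)\|D_t\|^2-\eta\|v_t\|^2+\frac CT\Big(\ell L^2\alpha+\mu^{5/4}\,\mathbb I\{W_t\notin\mathcal B\}\Big).$$

*Proof.* Drop the index $t$, and write $J=J(W)$, $\hat J=J(\hat W)$, $\gamma=\eta\theta$ and $\chi=\mathbb I\{W\notin\mathcal B\}$. By Lemma 3 and (3),

$$\mathbb E_tD_{t+1}=(D-\gamma J^\top v)-\gamma R,\qquad R=(J-\hat J)^\top\hat e+b .$$

Homogeneity gives $JD=v/\xi-\rho$, where $\rho=(J-\hat J)\hat W$. Therefore

$$\begin{aligned}\|D-\gamma J^\top v\|^2&\le\|D\|^2-\frac{2\gamma}\xi\|v\|^2+2\gamma\langle\rho,v\rangle+\gamma^2n\|v\|^2\\&\le\|D\|^2-\eta\|v\|^2+2\eta\|\rho\|^2 .\end{aligned}$$

Here we used $2\langle\rho,v\rangle\le\frac12\|v\|^2+2\|\rho\|^2$, $\gamma n\le\frac12$, and $\xi\le\theta\le1$.

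If $W\in\mathcal B$, then (10) gives $\|\rho\|^2\le12n\alpha\|D\|^2$. For arbitrary $W$, (6) gives $\|\rho\|^2\le mQ(\hat W)\le6n\mu$. By (7), $L\alpha\le1$ and $L\le\mu^{1/4}$, so

$$\eta\|\rho\|^2\lesssim\frac1T\big(\|D\|^2+\mu^{5/4}\chi\big).$$

For $R$, Lemma 1 and (5) give $\|J-\hat J\|^2\lesssim n(\alpha+\chi)$. Using Lemmas 2 and 3, then (12) and (7), we obtain

$$T\gamma^2\|R\|^2\lesssim\frac{L^2}T\Big(\ell(\alpha+\chi)+\frac1m+\frac{\|D\|^2}{m^2}\Big)\lesssim\frac1T\big(\ell L^2\alpha+\mu^{5/4}\chi+\|D\|^2\big).$$

Combine these estimates using $\|z+z'\|^2\le(1+1/T)\|z\|^2+2T\|z'\|^2$. ∎

### B.4 Bounding Weight Perturbation

We first apply Lemma 4 in $L^k$. Let $T_*$ be the first time at which $W_t\notin\mathcal B$.

**Lemma 5.** $\mathbb P(T_*\le T)\lesssim\mu^{-3/2}$.

*Proof.* Let $t<T$. On the event $\{t<T_*\}$, Lemmas 1 and 3 and (12) give

$$\big(\mathbb E_t\|g_{r,t}\|^k\big)^{2/k}\lesssim\frac nm\big(n\ell+\|v_t\|^2\big).\tag{13}$$

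Sum over $r$ using Minkowski's inequality in $L^{k/2}$. The noise $D_{t+1}-\mathbb E_tD_{t+1}=-\eta(g_t-\mathbb E_tg_t)$ then has squared conditional $L^k$ norm

$$\lesssim\eta^2n^2\ell+\eta^2n\|v_t\|^2\le\ell\tau/T+c_0\eta\|v_t\|^2.$$

Apply (9) and Lemma 4. For small $c_0$, the term $-\eta\|v_t\|^2$ absorbs the multiple of $\|v_t\|^2$ above. So, on $\{t<T_*\}$,

$$\big(\mathbb E_t\|D_{t+1}\|^k\big)^{2/k}\le(1+C/T)\|D_t\|^2+C\ell\tau/T .$$

The stopped process $D_{t\wedge T_*}$ satisfies this inequality everywhere. Taking $L^{k/2}$ norms and iterating from $D_0=0$ yields $\|D_{t\wedge T_*}\|_{L^k}^2\lesssim\ell\tau$.

Since $\|v_t\|^2\le n\|D_t\|^2$, (13) now gives $\|g_{r,t}\,\mathbb I\{t<T_*\}\|_{L^k}^2\lesssim n^2\ell\tau/m$. Summing the steps and using (7),

$$\|w_{r,T\wedge T_*}-w_{r,0}\|_{L^k}^2\lesssim\frac{\ell\tau L^2}m\le(\kappa\alpha)^2\mu^{-1/30}.$$

Thus $\mathbb E\,\Phi(W_{T\wedge T_*})\lesssim\mu^{-k/60}=\mu^{-2}$. Markov's inequality gives $\mathbb P(T_*\le T)\lesssim\mu^{-2}/\alpha\le\mu^{-3/2}$. ∎

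## C Proof of Theorem 1

We now apply Lemma 4 in $L^2$, without stopping. By (11), (12) and $\eta^2n^2/m\le1/T$,

$$\mathbb E_t\|D_{t+1}-\mathbb E_tD_{t+1}\|^2\lesssim\eta^2n^2\beta+c_0\eta\|v_t\|^2+\frac1T\|D_t\|^2 .$$

Add this to Lemma 4, take expectations, and use Lemma 5. For small $c_0$,

$$\mathbb E\|D_{t+1}\|^2+\frac\eta2\,\mathbb E\|v_t\|^2\le\Big(1+\frac CT\Big)\mathbb E\|D_t\|^2+\frac CT\,V,\qquad V=\ell L^2\alpha+\mu^{-1/4}+\eta^2Tn^2\beta .$$

Hence $A_t=\mathbb E\|D_t\|^2+\frac\eta2\sum_{s<t}\mathbb E\|v_s\|^2$ satisfies $A_0=0$ and $A_{t+1}\le(1+C/T)A_t+CV/T$. It follows that $\Delta_T\le2A_T\lesssim V$.

Finally, $L\le\Lambda\tau$ and $\ell\le2/\sqrt\delta$ give

$$\ell L^2\alpha+\mu^{-1/4}\le2\ell\Lambda^2\mu^{-1/4}\le\frac{4n^2}{\lambda_0^2\sqrt\kappa\,m^{1/4}\sqrt\delta}.$$

This proves (4). ∎

**Proof of Corollary 1.** In case (a), $\beta\le3$, $\tau=O(1)$ and $K=\Theta(T)$. Appendix A gives $L^2\le\tau^{3/2}\Lambda\sqrt K$, so the second term of (4) is $\beta L^2/T=O(\Lambda/\sqrt T)$. The first term of (1) has order $\Lambda\sqrt{nd}/(\sqrt T\max\{n,d\}^{1/4})\ge\Lambda/\sqrt T$, and absorbs it. In case (b), $n^2\beta\le2\theta^2(1-\xi)\lambda_0/S$. ∎

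## D Proofs of the Lower Bounds

### D.1 Proof of Proposition 1

Take $p=q=1$, $d=2$ and $y_i=1$. Let the $x_i$ be distinct unit vectors in an arc of angle $\pi/3$. When no two inputs are parallel, $H^\infty$ is positive definite (Du et al., 2019, Theorem 3.1), so Assumption 1 holds.

Inputs at angle $\phi\le\pi/3$ have kernel entry $(\pi-\phi)\cos\phi/(2\pi)\ge1/6$. Evaluate everything at $W_0$. As $m\to\infty$, in probability,

$$\|J^\top y\|^2\to y^\top H^\infty y\ge n^2/6,\qquad\|b\|^2\le nQ/m\to0 .$$

The mean of $\|u(W_0)\|^2$ is at most $n\kappa^2=1$. Markov's inequality therefore gives $\|J^\top u(W_0)\|\le n/10$ with probability at least $1-100/n\ge3/4$.

For large $m$, it follows that $\|J^\top e+b\|\ge n/4$ with probability at least $1/2$. Since $\hat W_1$ does not depend on the masks, (11) yields

$$\Delta_1\ge\eta^2\,\mathbb E\|g-\mathbb Eg\|^2\ge\eta^2\theta(1-\theta)n^2/16 .\qquad∎$$

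### D.2 Proof of Proposition 2

**The limit $S\to\infty$.** Here $a_r=\pm m^{-1/2}$ and $u=\frac12\sum_ra_r\sigma(w_r)$. As $S\to\infty$, we have $\theta\to1$ and $\nu_{rr'}\to1/2$ in probability. The limiting updates are

$$w_r\leftarrow w_r-\eta\,\mathbb I\{w_r\ge0\}\Big(a_ru+\frac{\omega w_r}{2m}\Big),\tag{14}$$

with $\omega=1$ for LoFT and $\omega=0$ for GD.

On each orthant, (14) is a linear map $I-\eta G$ with $0\preceq G\preceq I$. This map is invertible and does not increase norms. Invertibility implies that, almost surely, no iterate of (14) has a zero coordinate. By continuity, the actual iterates up to time $T$ converge in probability to those of (14).

Put $\varepsilon=\eta T/\sqrt m\le1/5$. By Fatou's lemma, it suffices to show that the limiting iterates satisfy $\|D_T\|^2\ge\varepsilon^2/160$ with probability at least $0.6$.

**The initialization.** The second moment of $u(W_0)$ is $1/8$, and $\mathbb P(w_{r,0}\ge1)>0.15$. For large $m$, the following therefore hold together with probability at least $1-8\varepsilon^2-o(1)\ge0.6$:

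- $|u(W_0)|\le1/(8\varepsilon)$ and $\|W_0\|\le2\sqrt m$;
- there are at least $m/20$ disjoint pairs $(r,r')$ with $a_r=-a_{r'}$ and $w_{r,0},w_{r',0}\ge1$.

**The drift.** Since $\sigma$ is monotone and 1-Lipschitz, the $a_ru$ part of (14) multiplies $u$ by a number in $[1-\eta/2,1]$. The remaining part moves $W$ by at most $\eta/\sqrt m$, and so changes $u$ by at most $\eta/(2\sqrt m)$. Thus $|u|\le1/(8\varepsilon)+\varepsilon/2\le1/(4\varepsilon)$ up to time $T$, for both values of $\omega$.

The $a_ru$ terms therefore move each filter by at most $1/4$ in total. Every paired filter stays at or above $(1-\frac\eta{2m})^T-\frac14>0$.

For such a pair, the $a_ru$ terms cancel in $w_r+w_{r'}$. This sum starts at a value of at least $2$. GD preserves it, while LoFT multiplies it by $1-\frac\eta{2m}$ at each step. At time $T$, the two sums differ by at least $\eta T/(2m)$.

Each pair thus contributes at least $\varepsilon^2/(8m)$ to $\|D_T\|^2$. Summing over the pairs gives $\|D_T\|^2\ge\varepsilon^2/160$. ∎
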